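\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Exact nonlinear dimension reduction using\\ gradient information on random slices}
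\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of writing a function $u$ of $d\gg1$ variables as $f\circ g$, where the feature map $g$ consists of $m$ polynomials of degree at most $k$ and neither $f$ nor $g$ is known. For $k\geq2$, current methods minimize a nonconvex loss that aligns $\nabla g$ with $\nabla u$. We show that features can be obtained without any optimization. If $u$ is analytic on a convex domain and the infimum of the loss is zero, then $u$ is exactly a function of $O_k(m^k)$ of its own Taylor terms of degree at most $k$, taken at random points of a random affine subspace of dimension $(k+1)m-k$. No genericity of the features and no connectedness of their level sets is required. A rank test, which uses a number of gradients independent of $d$, determines the smallest possible $m$ up to a power. Linear algebra on $O_k(md^{k-1}+m^{k^2+1})$ gradients produces an exact feature map, and the first term is optimal. Generic features are recovered without redundancy. For Gaussian inputs and smooth models with no exact structure, a variant attains the best loss of $m$ features up to $\varepsilon$, using a number of features polynomial in $m/\varepsilon$.
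\end{abstract}

\section{Introduction}

An expensive model $u:\calX\to\R$ with many inputs, $\calX\subseteq\R^d$, can be approximated from few runs only if it has some structure. One such structure is a factorization $u\approx f\circ g$ through a \emph{feature map} $g:\R^d\to\R^m$ with $m\ll d$. Once $g$ is known, the \emph{profile} $f$ is found by regression in dimension $m$. The difficulty is to decide whether a good feature map exists, and to find one.

For \emph{linear} features both questions have a classical answer. On a convex domain, $u$ is a function of $m$ linear forms if and only if its gradients span a space of dimension at most $m$, and the gradients themselves provide the forms. The active subspace method \cite{CDW} is the quantitative version of this fact. The property can also be tested with a number of model evaluations that does not depend on $d$ \cite{DMN}.

For \emph{nonlinear} features, Bigoni, Marzouk, Prieur and Zahm \cite{BMPZ} proposed to minimize
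\begin{equation}\label{eq:J}
 J(g)=\E\Big[\big\|\nabla u(X)-\Pi_{\range(\nabla g(X)^T)}\nabla u(X)\big\|^2\Big]
\end{equation}
over polynomial maps, where $X$ is the random input and $\Pi_V$ is the orthogonal projector onto $V$. They point out three obstacles. The minimization is nonconvex. To pass from $J(g)=0$ to $u=f\circ g$ one needs connected level sets, which cannot be checked in practice. Finally, there is no way to know the intrinsic intermediate dimension $m$ in advance. Since then, connectedness has been enforced by building features from diffeomorphisms \cite{VPZ}. Nouy and Pasco \cite{NP,PN} introduced quadratic surrogates for $J$, which reduce the case of one feature to an eigenvalue problem; in \cite{NP}, several features are treated greedily.

Other communities have studied the recovery of several polynomial features. In learning theory, guarantees are known for non-degenerate or random features and for particular profiles \cite{Fu,Tabanelli,Tang}. In computer algebra, efficient algorithms exist for generic compositions of polynomial maps \cite{FGP} and for non-degenerate sums of powers \cite{GKS}. Over a fixed prime field, arbitrary polynomials can be decomposed when $m$, the profile and the degree of $u$ are all fixed \cite{Bha}. To our knowledge, no efficient method covers arbitrary features, an unknown profile and a growing $m$.

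\subsection{Contribution}

We extend the classical answer from linear features to polynomial features of any degree $k$. The idea is to observe the full gradient of $u$ only on a \emph{slice}, that is, on the image of a random affine map $L:\R^n\to\R^d$. Let $\rho_n$ be the dimension of the span of the vectors $\nabla u(L(t))\otimes(1,t)$. If $m$ features of degree $k$ suffice, then $\rho_n\leq m\binom{n+k}{k}$ by a simple count. Our main result, Theorem \ref{thm:main}, is a converse. For an analytic $u$ on a convex domain,
$$
 \rho_n<\binom{n+k+1}{k+1}\quad\Longrightarrow\quad u=f\circ h\ \text{ on all of }\calX,
$$
where $h$ consists of fewer than $\binom{n+k+1}{k}$ Taylor terms of $u$, of degree at most $k$, at random points of the slice. The threshold is sharp. It is met with $n=(k+1)m-k$ as soon as the infimum of $J$, or of the mean squared error, over $m$ features is zero. The infimum need not be attained.

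For models with an exact structure, this removes the three obstacles at the price of using $O_k(m^k)$ features in place of $m$. It has the following consequences.
\begin{itemize}
\item The intrinsic dimension is determined up to a power by a number of gradient evaluations independent of $d$ (Corollary \ref{cor:dimension}).
\item An exact feature map is computed from gradient evaluations in $d^{O(k)}$ operations, whatever $m$ is (Theorem \ref{thm:algo}). For large $d$, the number of evaluations is optimal up to a factor depending on $k$ (Proposition \ref{prop:lower}).
\item For generic features and $m\lesssim_k d^{1/k}$, two slices identify the $m$ original features, for every analytic profile that uses all of them (Proposition \ref{prop:generic}).
\end{itemize}
Slices remain useful when the structure is only approximate. For Gaussian inputs, local polynomial fits of $u$ centered on a common slice have a loss within $\varepsilon$ of the global infimum of $J$, and their number does not depend on $d$ (Theorem \ref{thm:robust}).

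Our proof borrows two ideas from algebra. The quantity $\rho_n$ is a variant of the \emph{affine projections of partials} of Garg, Kayal and Saha \cite{GKS}. Differentiating a relation satisfied by all restrictions of a tensor is a device of Draisma \cite{Draisma}. It was applied in \cite{BDE,BDLZ} to the \emph{strength} of a form, the least number of products of lower-degree forms that add up to it. The closest result to ours is that of Bik, Draisma, Lampert and Ziegler \cite{BDLZ}: for a fixed degree, a limit of forms of strength $r$ has strength polynomial in $r$. This is akin to the case where $u$ is a form of degree $k+1$. Here the degree of $u$ is arbitrary, even infinite, and it enters none of the bounds.

Section \ref{sec:theory} proves the main theorem. Section \ref{sec:algos} turns it into algorithms and treats approximate structure. Section \ref{sec:examples} works out three examples. Two longer proofs are given in the appendices.

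\section{Dimension reduction via Taylor forms}\label{sec:theory}

\subsection{Problem statement}

Let $\calP_k(\R^d)$ be the space of polynomials of degree at most $k\geq1$, of dimension $\binom{d+k}{k}$, and let $\calG_{m,k}=\calP_k(\R^d)^m$. A \emph{form} is a homogeneous polynomial. We always take $1\leq m\leq d$, and $O_k$ hides a factor that depends only on $k$. The following assumption is in force everywhere except in Section \ref{sec:robust} and Appendix \ref{app:robust}.

\begin{assumption}\label{assu:analytic}
The set $\calX\subseteq\R^d$ is open and convex, $X$ has a positive density on $\calX$, and $u:\calX\to\R$ is real analytic.
\end{assumption}

Some form of unique continuation is needed for exact recovery, since a smooth bump placed away from the evaluation points is invisible. By \emph{random} points of an open set we mean independent points with a Lebesgue density. A nonzero analytic function on a connected open set vanishes only on a null set. Applying this fact to one point at a time gives the following principle.
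\begin{itemize}
\item[(S)] If the values of an analytic map on a connected open set span a space of dimension $q$, then its values at $i$ random points almost surely span a space of dimension $\min(i,q)$.
\end{itemize}

We work with a weak notion of low-dimensional structure.

\begin{definition}
The model $u$ is \emph{$(m,k)$-aligned} if there are $g^{(i)}\in\calG_{m,k}$ such that $\Pi_{\range(\nabla g^{(i)}(x)^T)}\nabla u(x)\to\nabla u(x)$ for almost every $x\in\calX$.
\end{definition}

\begin{proposition}\label{prop:aligned}
The model $u$ is $(m,k)$-aligned if
$$
 \inf_{g\in\calG_{m,k}}J(g)=0\qquad\text{or}\qquad
 \inf_{g\in\calG_{m,k}}\ \inf_{f\text{ Borel}}\E\big[(u(X)-f\circ g(X))^2\big]=0 .
$$
\end{proposition}

\begin{proof}
In the first case, a subsequence of a minimizing sequence gives almost everywhere convergence.

In the second case, compose the profiles with $\arctan$, approximate them by smooth functions and extract a subsequence. This gives $g^{(i)}\in\calG_{m,k}$ and smooth, uniformly bounded $f_i$ such that $w_i=f_i\circ g^{(i)}$ tends to $w=\arctan u$ almost everywhere. Let $\omega_i$ be the exterior product of the differentials of a maximal family of components of $g^{(i)}$ for which this product is not identically zero. Scale it so that its coefficient vector has norm one. After a further extraction, the $\omega_i$ converge to a nonzero polynomial differential form $\omega$.

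We have $\d\omega_i=0$ and $\d w_i\wedge\omega_i=0$, so $\d(w_i\omega_i)=0$. In the limit, $\d\omega=0$ and $\d(w\omega)=0$ as distributions, hence $\d u\wedge\omega=0$. Wherever $\omega(x)\neq0$, the distance from $\nabla u(x)$ to $\range(\nabla g^{(i)}(x)^T)$ is at most $\|\d u\wedge\omega_i\|(x)/\|\omega_i\|(x)$, which tends to zero.
\end{proof}

\subsection{Gradients along a slice}

A \emph{slice} is an affine map $L:\R^n\to\R^d$, not necessarily injective, such that $y_0\coloneqq L(0)\in\calX$. Slices form a connected open subset of $\R^{d\times(n+1)}$. The set $U_L=L^{-1}(\calX)$ is open and convex. We define a space of analytic functions on $U_L$, and its largest dimension, by
\begin{equation}\label{eq:T}
 T_L=\big\{t\mapsto\nabla u(L(t))^TL'(t)\ :\ L':\R^n\to\R^d\text{ affine}\big\},
 \qquad \rho_n=\max_L\dim T_L .
\end{equation}
Thus $T_L$ consists of the first-order variations of $u\circ L$ when the slice moves. Its dimension equals that of the span of the vectors $\nabla u(L(t))\otimes(1,t)$, $t\in U_L$. It is also the rank of a matrix of Taylor coefficients at $t=0$, whose entries are analytic in $L$. Therefore $\dim T_L=\rho_n$ for almost every $L$. We call such slices \emph{regular}.

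\begin{proposition}\label{prop:rank}
If $u$ is $(m,k)$-aligned, then $\rho_n\leq m\binom{n+k}{k}$ for all $n\geq1$.
\end{proposition}

\begin{proof}
Choose $L$ and $t_1,\dots,t_{\rho_n}\in U_L$ such that the vectors $\nabla u(L(t_a))\otimes(1,t_a)$ are linearly independent. This is an open condition on $L$, so we may assume that the projected gradients converge at every $L(t_a)$. For $g=g^{(i)}$ with $i$ large, the vectors then remain independent when each gradient is replaced by its projection. The new vectors lie in the span of the values of the $m$ maps $t\mapsto\nabla g_b(L(t))\otimes(1,t)$. Each of these maps is a polynomial of degree at most $k$ in $t$, so its values span at most $\binom{n+k}{k}$ dimensions.
\end{proof}

\subsection{From the rank to the features}

Fix a regular slice $L$. For $j\geq1$ and $t\in U_L$, the \emph{Taylor form} of degree $j$ at $L(t)$ is
$$
 c_{j,t}(v)=\frac1{j!}D^ju(L(t))[v,\dots,v],\qquad v\in\R^d .
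$$
For small $s$ we have
\begin{equation}\label{eq:taylor}
 u(L(t)+sv)=u(L(t))+\sum_{j\geq1}s^jc_{j,t}(v),\qquad
 \nabla u(L(t)+sv)=\sum_{j\geq1}s^{j-1}\nabla c_{j,t}(v).
\end{equation}
Let $\calA\subseteq\R[v]$ be the algebra generated by all the Taylor forms, and let $\calA_{<j}$ be the algebra generated by those of degree less than $j$. We want to bound the number $\mu_j$ of new generators in degree $j$, which is the dimension of $\spn\{c_{j,t}:t\in U_L\}$ modulo $\calA_{<j}$. By duality, $\mu_j$ is the dimension of the space of analytic functions
$$
 \Psi_j=\big\{t\mapsto\delta(c_{j,t})\ :\ \delta\text{ a linear functional on }\R[v]\text{ vanishing on }\calA_{<j}\big\}.
$$
The next proposition is the key step. It shows that a single new generator of degree $j$ forces $T_L$ to contain a copy of $\calP_j(\R^n)$.

\begin{proposition}\label{prop:key}
If $\psi\in\Psi_j$ and $p\in\calP_j(\R^n)$, then $p\psi\in T_L$.
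\end{proposition}

\begin{proof}
Write $\rho=\rho_n$. Choose points $t_1,\dots,t_\rho\in U_L$ and a basis $\tau_1,\dots,\tau_\rho$ of $T_L$ such that $\tau_a(t_b)$ is $1$ if $a=b$ and $0$ otherwise. For $t\in U_L$, consider the function $E_t(\widetilde L)=u(\widetilde L(t))$ of a slice $\widetilde L$ near $L$. Its differential is
\begin{equation}\label{eq:dE}
 \d E_t(\widetilde L)[L']=\nabla u(\widetilde L(t))^TL'(t).
\end{equation}

Fix $t$. By \eqref{eq:dE}, the differential of $(E_{t_1},\dots,E_{t_\rho},E_t)$ at $\widetilde L$ factors through $T_{\widetilde L}$, so its rank is at most $\rho$. The first $\rho$ components have independent differentials at $L$, and hence near $L$. They can be completed to local coordinates, in which $E_t$ depends only on them. So there is an analytic function $\Xi_t$ such that
\begin{equation}\label{eq:relation}
 E_t=\Xi_t(E_{t_1},\dots,E_{t_\rho})\qquad\text{near }L .
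\end{equation}
Differentiating at $L$ in a direction $L'$ that represents $\tau_a$ in \eqref{eq:T} shows that $\partial_a\Xi_t=\tau_a(t)$ at the base point.

Now take $v\in\R^d$ and an affine function $\ell:\R^n\to\R$, and tilt the slice to $L_s=L+s\,\ell(\cdot)\,v$. By \eqref{eq:taylor},
$$
 E_t(L_s)=E_t(L)+\sum_{i\geq1}s^i\ell(t)^ic_{i,t}(v),
$$
and likewise at each $t_a$. We insert these series in \eqref{eq:relation} and compare the coefficients of $s^j$. The nonlinear terms of $\Xi_t$ contribute products of at least two Taylor forms, each of degree less than $j$, with coefficients that do not depend on $v$. Hence, as polynomials in $v$,
$$
 \ell(t)^jc_{j,t}-\sum_{a=1}^\rho\tau_a(t)\,\ell(t_a)^jc_{j,t_a}\in\calA_{<j}.
$$
Applying the functional $\delta$ that defines $\psi$ gives $\ell(t)^j\psi(t)=\sum_a\ell(t_a)^j\psi(t_a)\,\tau_a(t)$. This holds for every $t\in U_L$, so $\ell^j\psi\in T_L$. The function $\psi$ does not depend on $\ell$, and the powers $\ell^j$ span $\calP_j(\R^n)$. The result follows.
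\end{proof}

To count generators we use a theorem of Macaulay \cite{Macaulay}: among all sets of monomials of degree $N$ with a given cardinality, the initial segment for the lexicographic order has the fewest multiples of degree $N+1$.

\begin{lemma}\label{lem:growth}
Let $\Psi$ be a finite-dimensional space of analytic functions on $U_L$, and let $i\geq0$. If $\dim\Psi\geq\binom{n+i}{i}$, then the products $p\psi$ with $p\in\calP_j(\R^n)$ and $\psi\in\Psi$ span at least $\binom{n+i+j}{i+j}$ dimensions.
\end{lemma}

\begin{proof}
By induction it suffices to treat $j=1$. To each nonzero function, associate the first monomial of its Taylor series at $0$ for the graded lexicographic order. Functions with distinct first monomials are independent, and $\Psi$ has exactly $\dim\Psi$ first monomials. Choose $\binom{n+i}{i}$ of them. Their products with $1,t_1,\dots,t_n$ are first monomials of functions $p\psi$.

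Homogenize the chosen monomials to a common degree $N\geq i$ with an extra variable $t_0$. The lexicographic segment of the same cardinality consists of $t_0^{N-i}$ times all the monomials of degree $i$ in $t_0,\dots,t_n$. It has $\binom{n+i+1}{i+1}$ multiples of degree $N+1$, and Macaulay's theorem concludes the proof.
\end{proof}

We set
\begin{equation}\label{eq:b}
 b_j=\binom{n+k+1-j}{k+1-j}-1\quad(1\leq j\leq k),\qquad
 M=\sum_{j=1}^kb_j=\binom{n+k+1}{k}-k-1 .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption \ref{assu:analytic}, suppose that
\begin{equation}\label{eq:threshold}
 \rho_n<\binom{n+k+1}{k+1}.
\end{equation}
This holds in particular if $u$ is $(m,k)$-aligned and $n\geq(k+1)m-k$. Let $L$ be a random slice, let $t^{(1)},t^{(2)},\dots$ be random points of $U_L$, and define $h\in\calG_{M,k}$ by
$$
 h(x)=c(x-y_0),\qquad c=\big(c_{j,t^{(i)}}\big)_{1\leq j\leq k,\ 1\leq i\leq b_j}.
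$$
Then, almost surely,
\begin{enumerate}
\item[(i)] the components of $c$ generate $\calA$;
\item[(ii)] $u=f\circ h$ everywhere on $\calX$ for a Borel function $f$, which can be taken to be a polynomial if $u$ is one;
\item[(iii)] $\nabla u(x)\in\range(\nabla h(x)^T)$ for every $x\in\calX$, so that $J(h)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $n\geq(k+1)m-k$, then $\binom{n+k+1}{k+1}=\frac{n+k+1}{k+1}\binom{n+k}{k}>m\binom{n+k}{k}$. So Proposition \ref{prop:rank} gives \eqref{eq:threshold} for an aligned $u$.

(i) Almost surely $L$ is regular. If $\mu_j\geq1$ for some $j>k$, then Proposition \ref{prop:key} gives $\rho_n\geq\binom{n+j}{j}$, contrary to \eqref{eq:threshold}. If $\mu_j>b_j$ for some $j\leq k$, then Proposition \ref{prop:key} and Lemma \ref{lem:growth} with $i=k+1-j$ contradict \eqref{eq:threshold} as well. Hence $\mu_j\leq b_j$ for $j\leq k$ and $\mu_j=0$ for $j>k$. By (S), the selected forms of degree $j$ almost surely span all the $c_{j,t}$ modulo $\calA_{<j}$. Induction on $j$ proves (i).

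(ii) Let $x=y_0+v$ and $x'=y_0+v'$ be points of $\calX$ with $h(x)=h(x')$. By (i), $c_{j,0}(v)=c_{j,0}(v')$ for all $j$. The functions $s\mapsto u(y_0+sv)$ and $s\mapsto u(y_0+sv')$ therefore have the same Taylor series at $0$. Since $\calX$ is convex, both are analytic near $[0,1]$, so $u(x)=u(x')$. This defines $f$ on $h(\calX)$, and we set $f=0$ elsewhere. For a closed set $C\subseteq\R$, the set $h(u^{-1}(C))$ is a countable union of compact sets, so $f$ is Borel. If $u$ is a polynomial, then $u(y_0+v)$ is a finite sum of elements of $\calA=\R[c]$.

(iii) By (i) and the chain rule, a vector $e$ orthogonal to $\range(\nabla h(x)^T)$ is orthogonal to every $\nabla c_{j,0}(v)$, where $v=x-y_0$. By \eqref{eq:taylor}, $e^T\nabla u(y_0+sv)$ vanishes for small $s$, and hence for $s=1$.
\end{proof}

Following \cite{BMPZ}, we define the \emph{intrinsic dimension} $m_k(u)$ as the least $m\geq1$ such that $u=f\circ g$ with $g\in\calG_{m,k}$ and $f$ Borel. Let $\underline m_k(u)$ be the least $m\geq1$ such that $u$ is $(m,k)$-aligned.

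\begin{corollary}\label{cor:dimension}
Let $n^*$ be the least $n\geq1$ that satisfies \eqref{eq:threshold}. Then
$$
 \frac{n^*+k}{k+1}\leq\underline m_k(u)\leq m_k(u)<\binom{n^*+k+1}{k}.
$$
For each $n$, condition \eqref{eq:threshold} is decided almost surely by $\binom{n+k+1}{k+1}$ gradient evaluations.
\end{corollary}

\begin{proof}
The outer inequalities follow from Theorem \ref{thm:main}, and the middle one from Proposition \ref{prop:aligned}. Draw a random slice and $\binom{n+k+1}{k+1}$ random points of $U_L$. By (S), \eqref{eq:threshold} holds almost surely if and only if the vectors $\nabla u(L(t^{(i)}))\otimes(1,t^{(i)})$ are linearly dependent.
\end{proof}

\section{Algorithms}\label{sec:algos}

Theorem \ref{thm:main} is already an algorithm when the gradient code can be differentiated automatically. By \eqref{eq:taylor}, $\nabla c_{j,t}(v)$ is a directional derivative of $\nabla u$ of order $j-1$, and $\binom{d+j-2}{j-1}$ directions determine $c_{j,t}$. With $n=(k+1)m-k$, the whole feature map costs $O_k(md^{k-1})$ such derivatives. For quadratic features it consists of $3m-2$ Hessians and fewer than $\binom{3m}{2}$ gradients. If $m$ is unknown, one takes $n=n^*$.

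We now show that plain gradient evaluations suffice. Operations on real numbers are assumed to be exact.

\subsection{Feature maps from gradient evaluations}

For a space $\calV$ of polynomials, write $\nabla\calV(v)=\{\nabla p(v):p\in\calV\}$.

\begin{lemma}\label{lem:dim}
Let $\calV\subseteq\calP_j(\R^d)$ be a linear space and let $q=\max_v\dim\nabla\calV(v)$. Then $\dim\calV\leq\binom{q+j}{j}\leq(q+1)^j$.
\end{lemma}

\begin{proof}
Consider the map whose components form a basis of $\calV$, at a point where its rank is $q$. By the constant rank theorem, an affine subspace of dimension $q$ that is transversal to the level set at this point meets the level set of every nearby point. An element of $\calV$ that vanishes on this subspace thus vanishes on an open set. So restriction to the subspace is injective on $\calV$.
\end{proof}

Assume \eqref{eq:threshold} and fix a regular slice. For $v\in\R^d$, let
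$$
 W(v)=\spn\{\nabla u(L(t)+sv)\ :\ L(t)+sv\in\calX\}.
$$
The admissible pairs $(t,s)$ form a convex open set. So \eqref{eq:taylor}, analyticity and Theorem \ref{thm:main}(i) give
\begin{equation}\label{eq:W}
 W(v)=\spn\{\nabla c_{j,t}(v):j\geq1,\ t\in U_L\}=\range(\nabla c(v)^T).
\end{equation}
The left side is observable, and the right side is the Jacobian range of the unknown features. Aligning gradients with $W$ is a \emph{linear} problem. We define
$$
 \calV_j=\{p\in\calP_j(\R^d):\nabla p(v)\in W(v)\text{ for almost every }v\},
$$
which contains $\calA\cap\calP_j(\R^d)$. Algorithm \ref{alg:main} computes these spaces one degree at a time.

\begin{algorithm2e}[t]
\caption{Exact feature map from gradient evaluations\label{alg:main}}
\DontPrintSemicolon
\KwIn{degree $k$, slice dimension $n$ satisfying \eqref{eq:threshold}}
Draw a random slice $L$ and let $\calV_0$ be the space of constants\;
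\For{$j=1,\dots,k$}{
  $\calU\gets\calP_j(\R^d)$\;
  \Repeat{$\calU$ is unchanged}{
    Draw a random $v\in\R^d$\;
    Evaluate $\nabla u(L(t)+sv)$ at $b_j+\dots+b_k$ random admissible pairs $(t,s)$\;
    Let $W$ be the span of these gradients and of $\nabla\calV_{j-1}(v)$\;
    $\calU\gets\{p\in\calU:\nabla p(v)\in W\}$\;
  }
  $\calV_j\gets\calU$\;
}
Draw $2M+1$ random elements $p_1,\dots,p_{2M+1}$ of $\calV_k$\;
\KwOut{$h(x)=(p_i(x-y_0))_{i\leq2M+1}$}
\end{algorithm2e}

\begin{theorem}\label{thm:algo}
Let $u$ be $(m,k)$-aligned and let $(k+1)m-k\leq n\leq(k+1)m+1$. Almost surely, Algorithm \ref{alg:main} computes the spaces $\calV_j$ and returns $O_k(m^k)$ features of degree at most $k$ such that $J(h)=0$ and $u=f\circ h$ on $\calX$ for a Borel $f$. It uses $O_k(md^{k-1}+m^{k^2+1})$ gradient evaluations and, for fixed $k$, $d^{O(k)}$ arithmetic operations.
\end{theorem}

\begin{proof}
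All statements below hold almost surely. Suppose that $\calV_{j-1}$ has been computed correctly. It contains the components of $c$ of degree less than $j$. By \eqref{eq:W}, $\nabla\calV_{j-1}(v)$ is a subspace of $W(v)$ of codimension at most $b_j+\dots+b_k$. So $W=W(v)$ by (S), and $\calU$ always contains $\calV_j$. If $p\in\calU\setminus\calV_j$, then adjoining $\nabla p$ to $\nabla c$ increases the generic rank. As minors are polynomials, $\nabla p(v)\notin W(v)$ for almost every $v$. The loop therefore stops exactly when $\calU=\calV_j$.

Next we count the iterations. Let $D=\dim\calU$. By Lemma \ref{lem:dim}, $\dim\nabla\calU(v)\geq D^{1/j}-1$ for almost every $v$. Since $\dim W(v)\leq M$, one iteration lowers $D$ by at least $D^{1/j}-1-M$. For $j=1$, the first iteration gives $D\leq M+1$. For $j\geq2$ and $D\geq(2M+2)^j$, an iteration lowers $D$ by at least $D^{1/j}/2$, and hence, by concavity, lowers $D^{1-1/j}$ by at least $1/4$. Initially $D\leq(d+1)^j$. In all cases there are at most $4(d+1)^{j-1}+(2M+2)^j$ iterations. Each uses $O_k(m^{k+1-j})$ gradients and $M=O_k(m^k)$, so summing over $j$ gives the stated count. The remaining work is linear algebra in dimension at most $\binom{d+k}{k}$.

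Finally, let $\phi:\R^d\to\R^D$ list a basis of $\calV_k$, where now $D=\dim\calV_k$. The output is $h(x)=A\phi(x-y_0)$ with a random matrix $A$ of size $(2M+1)\times D$. The rank of $\nabla\phi$ is at most $M$, so the nonzero differences $e=\phi(v)-\phi(v')$ form a semialgebraic set of dimension at most $2M$. As in Whitney's embedding argument, the pairs $(A,e)$ with $Ae=0$ form a set of dimension at most $2M+(2M+1)(D-1)<(2M+1)D$. Hence $A\phi$ has the same level sets as $\phi$. Moreover $A\nabla\phi$ has the same rank as $\nabla\phi$ almost everywhere. The components of $c$ belong to $\calV_k$, so parts (ii) and (iii) of Theorem \ref{thm:main} carry over to $h$, the latter almost everywhere.
\end{proof}

The term $md^{k-1}$ cannot be improved, even if the profile is known and as many as $d/2$ features may be returned.

\begin{proposition}\label{prop:lower}
Consider a randomized adaptive algorithm that evaluates $(u,\nabla u)$ at $N$ points and returns $h\in\calG_{q,k}$. Suppose that $J(h)=0$ with positive probability for every $u=\sum_{a=1}^me^{g_a}$ with $g\in\calG_{m,k}$. Then
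$$
 N\geq\frac{m}{d+m}\left(\binom{d+k}{k}-\binom{q+k}{k}\right).
$$
\end{proposition}

\begin{proof}
Let $\omega$ be a nonzero exterior product of a maximal number of the $\d h_i$. If $J(h)=0$, then $\sum_ae^{g_a}\,\d g_a\wedge\omega=0$ on $\calX$, and hence on $\R^d$. Exponentials of real polynomials with nonconstant differences are linearly independent over the polynomials, as one sees by comparing their growth along a generic line. After grouping the $g_a$ that differ by constants, we obtain $\d g_a\wedge\omega=0$ for each $a$. By Lemma \ref{lem:dim}, $g$ then belongs to a linear space that depends only on $h$ and has dimension at most $m\binom{q+k}{k}$.

Give $g$ standard Gaussian coefficients. At each query $x$, reveal $g(x)$ and then $\nabla u(x)=\sum_ae^{g_a(x)}\nabla g_a(x)$. These are $m+d$ adaptively chosen linear observations of $g$, and they determine the answer to the query. Given all of them and the randomness of the algorithm, $g$ is a nondegenerate Gaussian on an affine space of dimension at least $m\binom{d+k}{k}-N(d+m)$. If this exceeds $m\binom{q+k}{k}$, success has probability zero.
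\end{proof}

\subsection{Removing redundant features}

The extra features depend on the slice, whereas the original ones do not. In the generic case, two slices separate them. Write $\calV(L)=\{p(\cdot-L(0)):p\in\calV_k\}$ for the space computed by Algorithm \ref{alg:main}, expressed in the variable $x$. The following proposition is proved in Appendix \ref{app:generic}.

\begin{proposition}\label{prop:generic}
Let $n=(k+1)m+1$ and $d\geq2(n+1)+2m\binom{n+k}{k-1}$. The following holds for all $g$ outside a proper algebraic subset of $\calG_{m,k}$, which is invariant under invertible affine changes of $x$. Let $u=f\circ g$, where $f$ is any analytic function near $g(\calX)$ whose gradients on $g(\calX)$ span $\R^m$. Then two random slices almost surely satisfy
$$
 \calV(L_1)\cap\calV(L_2)=\spn\{1,g_1,\dots,g_m\}.
$$
\end{proposition}

The condition on $f$ only says that no proper subspace of $\spn\{g_a\}$ achieves $J=0$ for a trivial reason.

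\begin{remark}[Deep compositions]
A recursive construction of $f\circ g^{(l)}\circ\dots\circ g^{(1)}$ from gradients is suggested in \cite{BMPZ}. Suppose that each layer and the function that follows it satisfy the hypotheses of Proposition \ref{prop:generic}. The proposition recovers $g^{(1)}$ up to an invertible affine map. Near a regular point, $g^{(1)}$ has an analytic right inverse. Through this inverse, one gradient of $u$ gives one gradient of the remaining composition, at any point of a small ball. The procedure can then be repeated on that ball, and it identifies every layer up to affine changes of the intermediate variables.
\end{remark}

\subsection{Models without exact structure}\label{sec:robust}

In this section $X\sim\mathcal N(0,I_d)$, and $u$ need not be analytic or aligned. We replace the rank by a sum of trailing eigenvalues, and Taylor forms by local polynomial fits.

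Let $Y\in\R^{d\times n}$ have independent standard Gaussian entries, and let $\sigma$ be the uniform law on the unit sphere of $\R^n$. The active subspace matrix of the slice, and its expected tail, are
$$
 H_Y=\int\nabla u(Yt)\nabla u(Yt)^T\d\sigma(t),\qquad
 \Lambda=\E\sum_{i>r}\lambda_i(H_Y),\qquad r=m\binom{n+k-1}{k-1},
$$
with the eigenvalues in decreasing order. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials, and let $\Phi_\alpha=\mathrm{He}_\alpha/\sqrt{|\alpha|}$, so that the fields $\nabla\Phi_\alpha$ are orthonormal. Draw a standard Gaussian matrix $Y'\in\R^{d\times(n-1)}$ and standard Gaussian vectors $x^{(1)},\dots,x^{(N)}$. For a unit vector $t=(t',s)\in\R^{n-1}\times\R$, set
\begin{equation}\label{eq:ht}
 h_t=\sum_{1\leq|\alpha|\leq k}\bigg(\frac1N\sum_{l=1}^N\nabla\Phi_\alpha(x^{(l)})^T\nabla u(Y't'+sx^{(l)})\bigg)\Phi_\alpha .
\end{equation}
This polynomial is fitted to the gradients of $u$ in a Gaussian cloud of width $|s|\approx n^{-1/2}$ around $Y't'$. The feature map is $h=(h_{t^{(1)}},\dots,h_{t^{(P)}})$, with $t^{(i)}\sim\sigma$. All these draws are independent.

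\begin{theorem}\label{thm:robust}
Let $u\in C^{k+1}(\R^d)$ satisfy $\E\|\nabla u(X)\|^4\leq1$ and $\E\|D^{k+1}u(X)\|_F^2\leq B^2$, where $B\geq1$ and $\|\cdot\|_F$ is the Frobenius norm. For $0<\varepsilon\leq1$, take
$$
 n=\Big\lceil\frac{192\,mB^2}{\varepsilon^3}\Big\rceil,\qquad
 P=\Big\lceil\frac{1024\,r}{\varepsilon^4}\Big\rceil,\qquad
 N=\bigg\lceil\frac{128\cdot3^{k-1}r}{\varepsilon^3}\binom{d+k-1}{k-1}\bigg\rceil .
$$
Then
$$
 \E[J(h)]-\varepsilon\ \leq\ \Lambda\ \leq\ \inf_{g\in\calG_{m,k}}J(g).
$$
\end{theorem}

The proof is given in Appendix \ref{app:robust}. The number of features, $P=O_k(m^kB^{2k-2}\varepsilon^{-3k-1})$, does not depend on $d$. The number $PN$ of gradient evaluations is $d^{k-1}$ times a polynomial in $mB/\varepsilon$. The tail $\Lambda$ plays the role of the trailing eigenvalues in the active subspace method: a large value rules out every map with $m$ features, and a small value guarantees that $h$ has a small loss.

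\section{Analytical examples}\label{sec:examples}

\subsection{Isotropic function}

The first benchmark of \cite{BMPZ} is $u(x)=\cos\|x\|=f(\|x\|^2)$, where $f(z)=\cos\sqrt z$ is entire. With $m=1$ and $k=2$, the slice is a line, and \eqref{eq:b} gives $b_1=2$ and $b_2=1$. At two random points $y_1,y_2$ of this line, the features of Theorem \ref{thm:main} are
$$
 2f'(\|y_1\|^2)\,y_1^Tv,\qquad 2f'(\|y_2\|^2)\,y_2^Tv,\qquad
 f'(\|y_1\|^2)\|v\|^2+2f''(\|y_1\|^2)(y_1^Tv)^2 .
$$
They determine $y_0^Tv$ and $\|v\|^2$, and hence $\|x\|^2=\|y_0+v\|^2$. Two gradients and one Hessian thus give an exact feature map in any dimension.

\subsection{Product of two quadratic forms}

Let $u=q_1q_2$ with quadratic forms $q_a$, and write $\ell_a(v)=\nabla q_a(y)^Tv$. The first two Taylor forms at $y$ are
$$
 q_2(y)\,\ell_1+q_1(y)\,\ell_2\qquad\text{and}\qquad q_2(y)\,q_1+q_1(y)\,q_2+\ell_1\ell_2 .
$$
To extract $q_1$ and $q_2$ from Hessians, one has to control the terms $\ell_1\ell_2$. At unrelated points this does not work in high dimension: each point brings two new linear forms, and its gradient reveals only one combination of them. On a slice, all the $\ell_a$ stay in a space of dimension at most $2(n+1)$, however many points are used. This is why the points must lie on a common subspace of small dimension.

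\subsection{Sum of powers}

Let $u(x)=\sum_{i=1}^dx_i^{k+1}$. Then $T_L$ is spanned by the products of affine functions with the powers $L_i(t)^k$ of the coordinates of $L$. When $d\geq\binom{n+k}{k}$, these powers can be chosen to span $\calP_k(\R^n)$, so that $\rho_n=\binom{n+k+1}{k+1}$. Proposition \ref{prop:rank} gives $m_k(u)\geq(n+k+1)/(k+1)$ for every such $n$, so $m_k(u)\to\infty$ as $d\to\infty$. For fixed $n$, equality in \eqref{eq:threshold} therefore gives no bound on the intrinsic dimension that is independent of $d$.

\section{Conclusion}

We have shown that polynomial features, like linear ones, are detected by a rank condition on gradients and are supplied by the derivatives of the model. The gradients have to be collected along a slice whose dimension is proportional to the number of features. The resulting factorization is global, and it is computed without minimizing $J$.

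Several questions remain open. In the worst case we return $O_k(m^k)$ features, and we do not know whether $O_k(m)$ can be found in polynomial time. We give no bound on the conditioning of Algorithm \ref{alg:main}, and we have not tested it numerically. Theorem \ref{thm:robust} controls the loss $J$ for Gaussian inputs; it does not bound the mean squared error, and its constants are not meant for practical use. Finally, our evaluation points are designed, and it would be useful to know how much of the theory survives when only independent samples are available.

\appendix

\section{Proof of Proposition \ref{prop:generic}}\label{app:generic}

Call a map $\gamma$ with $m$ components of degree $k$ in $N\geq m+2$ variables \emph{nondegenerate} if its terms of degree $k$ define a smooth complete intersection in complex projective space. This is a nonempty Zariski-open condition. It implies that these terms form a regular sequence and generate a prime ideal \cite[Exercise II.8.4]{Hartshorne}. In particular the regular points of $\gamma$ are dense. We first show the following.
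\begin{itemize}
\item[($*$)] If $\gamma$ is nondegenerate and a polynomial of degree at most $k$ vanishes on $\{\gamma=z\}$ near a real regular point of this level set, then it is a linear combination of the $\gamma_a-z_a$. In particular it is zero if its degree is less than $k$.
\end{itemize}
The relations in a regular sequence are generated by the trivial ones, and these lift to the $\gamma_a-z_a$. Hence the top-degree terms of the ideal $I=(\gamma_a-z_a)_a$ are generated by those of the $\gamma_a$. It follows that $I$ is prime over $\mathbb C$, of dimension $N-m$, and that its elements of degree at most $k$ are linear combinations of its generators. A real manifold of dimension $N-m$ inside the variety of $I$ is Zariski dense in it. This proves ($*$).

\paragraph{Generic conditions.}
Given $(g,L_1,L_2,x)$, let $E_i$ be spanned by $x-L_i(0)$ and the $n$ direction vectors of $L_i$. Expand each $\nabla g_a$ around $x$ along $x+E_1$ and along $x+E_2$. Counting $\nabla g_a(x)$ once, this gives $m(2w-1)$ coefficient vectors, where $w=\binom{n+k}{k-1}$. We require that
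\begin{enumerate}
\item[(a)] $g$, $g\circ L_1$ and $g\circ L_2$ be nondegenerate;
\item[(b)] these coefficient vectors be linearly independent.
\end{enumerate}
Both conditions are Zariski open, and (a) is nonempty because $n\geq m+2$. For (b), take $x=0$ and let $E_1,E_2$ be spanned by two disjoint groups of $n+1$ coordinate vectors. Set $g_a=\sum_\beta\xi_{a,\beta}\,\beta$, where $\beta$ runs over the $2w-1$ monomials of degree less than $k$ in either group, and the $\xi_{a,\beta}$ are distinct further coordinates. The assumption on $d$ leaves enough coordinates, and the coefficient vectors are distinct basis vectors.

Thus, for $g$ outside a proper algebraic subset, (a) and (b) hold for one, and hence for almost every, choice of $(L_1,L_2,x)$. This subset is invariant under invertible affine changes of variables.

\paragraph{The intersection contains the features.}
Let $L$ be either slice and put $\theta(t)=\nabla f(g(L(t)))$. For almost every $L$ the values of $\theta$ span $\R^m$. Indeed, this is the nonvanishing of a minor that is analytic in $L$, and it holds for a slice through $m$ suitable points.

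Let $c^a_{j,t}$ be the Taylor forms of $g_a$. We show by induction on $j\leq k$ that they belong to $\calA$. By the chain rule, $c_{j,t}-\sum_a\theta_a(t)c^a_{j,t}$ is a polynomial in the forms $c^a_{i,t}$ with $i<j$, so $\sum_a\theta_a(t)c^a_{j,t}\in\calA$. Let $\delta$ be a linear functional vanishing on $\calA$, and put $p_a(t)=\delta(c^a_{j,t})$. Then $\sum_a\theta_ap_a=0$ on $U_L$, and $p_a$ is a polynomial of degree at most $k-j<k$.

The map $\theta$ is constant on the level sets of $g\circ L$. For each regular point $t^*\in U_L$ of $g\circ L$, property ($*$) therefore shows that the polynomial $\sum_a\theta_a(t^*)p_a$ is zero. The vectors $\theta(t^*)$ span $\R^m$, so every $p_a$ is zero. As $\delta$ was arbitrary, $c^a_{j,t}\in\calA$. Summing over $j$ at $t=0$ gives $g_a(L(0)+\cdot)\in\calA$, and hence $g_a\in\calV(L)$.

\paragraph{It contains nothing else.}
Let $p\in\calV(L_1)\cap\calV(L_2)$. For almost every $x$ and for $i=1,2$, the vector $\nabla p(x)$ lies in the span of the gradients of $u$ on $(x+E_i)\cap\calX$. It therefore lies in the span of the gradients of the $g_a$ on $x+E_i$. By (b), these two spans intersect in $\range(\nabla g(x)^T)$. So $p$ is locally constant on the level sets of $g$ near its regular points, and ($*$) gives $p\in\spn\{1,g_1,\dots,g_m\}$. \qed

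\section{Proof of Theorem \ref{thm:robust}}\label{app:robust}

Write $F=\nabla u$. For every unit vector $t$, the point $Yt$ is a standard Gaussian vector.

\paragraph{Bound on $\Lambda$.}
Let $g\in\calG_{m,k}$. Each $\nabla g_a(Yt)$ is a polynomial of degree less than $k$ in $t$. So, given $Y$, all the spaces $\range(\nabla g(Yt)^T)$ lie in one space $V$ of dimension at most $r$. Hence
$$
 \sum_{i>r}\lambda_i(H_Y)\leq\int\|F(Yt)-\Pi_VF(Yt)\|^2\d\sigma
 \leq\int\big\|F(Yt)-\Pi_{\range(\nabla g(Yt)^T)}F(Yt)\big\|^2\d\sigma .
$$
Taking expectations gives $\Lambda\leq J(g)$.

\paragraph{Accuracy of the local fits.}
From now on, $X$ is independent of the draws that define $h$, and $Y=[Y',X]$. The test point is thus the last column of the slice. For $t=(t',s)$, put $e(t)=F(Yt)-\nabla h_t(X)$.

Given $Y'$ and $s\neq0$, the field $x\mapsto F(Y't'+sx)$ is a gradient. Its Hermite projection onto degrees less than $k$ is then also a gradient, and by \eqref{eq:ht} it equals the mean of $\nabla h_t$ over the $x^{(l)}$. So $\E\|e(t)\|^2$ is the sum of a squared bias and a variance.

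Let $F=\sum_lF_l$ be the Hermite expansion of $F$. The part of $F_l(Y't'+sX)$ of degree $i$ in $X$ has squared norm $\binom lis^{2i}(1-s^2)^{l-i}\|F_l\|_{L^2}^2$. A binomial variable with parameters $(l,s^2)$ is at least $k$ with probability at most $\binom lks^{2k}$. The squared bias is therefore at most
$$
 s^{2k}\sum_l\binom lk\|F_l\|_{L^2}^2=\frac{s^{2k}}{k!}\,\E\|D^{k+1}u(X)\|_F^2\leq\frac{s^{2k}B^2}{k!}.
$$
Since $\int s^{2k}\d\sigma=(2k-1)!!/\big(n(n+2)\cdots(n+2k-2)\big)$, we have
$$
 \frac r{k!}\int s^{2k}\d\sigma\leq\frac mn\cdot\frac{(2k-1)!!}{k!\,(k-1)!}\leq\frac{3m}{2n}.
$$

For the variance, Bessel's inequality in $\calP_{k-1}(\R^d)^d$ gives, for all $x,\xi\in\R^d$,
$$
 \sum_{1\leq|\alpha|\leq k}(\nabla\Phi_\alpha(x)^T\xi)^2\leq\|\xi\|^2\sum_{|\beta|<k}\mathrm{He}_\beta(x)^2 .
$$
By the Cauchy--Schwarz inequality and the hypercontractive bound $\|\mathrm{He}_\beta\|_{L^4}^2\leq3^{|\beta|}$, the variance is at most $3^{k-1}\binom{d+k-1}{k-1}/N$. With our choice of $n$ and $N$,
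\begin{equation}\label{eq:residual}
 r\;\E\int\|e(t)\|^2\d\sigma\leq\frac{\varepsilon^3}{128}+\frac{\varepsilon^3}{128}=\frac{\varepsilon^3}{64}.
\end{equation}

\paragraph{Reproducing the gradient at the test point.}
We represent the gradient by an integral over the slice and then sample it, as in random feature expansions \cite{Bach}. Let $R=2/\sqrt\varepsilon$, let $G=F\,\mathbf 1_{\{\|F\|\leq R\}}$, and let $\widetilde H=\int G(Yt)G(Yt)^T\d\sigma\preceq H_Y$. Let $(\nu_i,w_i)$ be the $r$ leading eigenpairs of $\widetilde H$, chosen as measurable functions of $\widetilde H$, with zero eigenvalues discarded. Set
$$
 \Pi=\sum_iw_iw_i^T,\qquad \kappa(t)=\sum_i\nu_i^{-1}\,\big(w_i^TG(X)\big)\big(w_i^TG(Yt)\big).
$$
The weight $\kappa$ vanishes wherever $F(Yt)\neq G(Yt)$. Therefore
$$
 \int\kappa(t)F(Yt)\,\d\sigma=\Pi G(X),\qquad \int\kappa^2\d\sigma=\sum_i\nu_i^{-1}(w_i^TG(X))^2 .
$$
Multiplying $Y$ on the right by an orthogonal matrix changes neither its law nor $\widetilde H$. So $(\widetilde H,X)$ has the same law as $(\widetilde H,Yt)$ for every unit vector $t$. Averaging over $t$ gives
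\begin{equation}\label{eq:symmetry}
 \E\int\kappa^2\d\sigma\leq r,\qquad
 \E\|G(X)-\Pi G(X)\|^2=\E\sum_{i>r}\lambda_i(\widetilde H)\leq\Lambda .
\end{equation}

The vector
$$
 a=\frac1P\sum_{i=1}^P\kappa(t^{(i)})\nabla h_{t^{(i)}}(X)
 =\frac1P\sum_{i=1}^P\kappa(t^{(i)})G(Yt^{(i)})-\frac1P\sum_{i=1}^P\kappa(t^{(i)})e(t^{(i)})
$$
belongs to $\range(\nabla h(X)^T)$. Given $Y$, the first average on the right has mean $\Pi G(X)$ and variance at most $R^2P^{-1}\int\kappa^2\d\sigma$. The expected norm of the second is bounded by the Cauchy--Schwarz inequality, \eqref{eq:residual} and \eqref{eq:symmetry}. We obtain
$$
 \E\|a-\Pi G(X)\|\leq R\sqrt{r/P}+\varepsilon^{3/2}/8 .
$$

Let $\Delta$ be the distance from $F(X)$ to $\range(\nabla h(X)^T)$, and let $\Delta_0=\|G(X)-\Pi G(X)\|$. If $\|F(X)\|\leq R$, then $\Delta,\Delta_0\leq R$ and $\Delta\leq\Delta_0+\|a-\Pi G(X)\|$, so $\Delta^2\leq\Delta_0^2+2R\|a-\Pi G(X)\|$. Otherwise $\Delta^2\leq\|F(X)\|^4/R^2$. Consequently
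$$
 \E[J(h)]=\E[\Delta^2]\leq\Lambda+\frac1{R^2}+2R^2\sqrt{\frac rP}+\frac{R\,\varepsilon^{3/2}}4
 \leq\Lambda+\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon2 ,
$$
which completes the proof. \qed

\end{document}
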